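# LOWER BOUNDS FOR DETERMINISTIC OPTIMIZATION AND RE-OPTIMIZATION WITH NEWTON SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved for all deterministic linear programming methods that use the constraint matrix only through matrix-vector products and primal-dual Newton systems. The scalings, the right-hand sides and all other computations are unrestricted. Started on the central path of a program with $n$ variables, such a method needs in the worst case

$$\Omega\left(\min\left\{\sqrt n+\frac{\sqrt n\log(1/\epsilon)}{\log n},\ \frac{n}{\log n}\right\}\right)$$

of these operations to reduce the duality gap to a fraction $\epsilon\le 1/10$ of its initial value. In this class the classical bound $\mathcal O(\sqrt n\log(1/\epsilon))$ is therefore optimal for fixed $\epsilon\le1/10$, and optimal within a factor $\mathcal O(\log n)$ whenever it is below $n$. The same lower bound holds for re-optimization after a change of one cost coefficient, even if the whole central path of the earlier (degenerate) problem is known. We also consider right-hand-side perturbations that can be absorbed by changing each variable by a fraction $\beta\le 1/8$. For large $n\beta^2$, restoring feasibility takes $\Omega((n\beta^2)^{1/3})$ operations, and this is tight up to a logarithm.

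**Key words.** interior point methods, warm-start, oracle complexity, lower bounds

**AMS subject classifications.** 90C51, 90C60, 90C05

## 1. Introduction

Cutting plane methods, decomposition and branch-and-bound all produce long sequences of closely related linear programs. When an interior point method is applied to such a sequence, its effort is measured by the number of Newton systems it solves. One would like a good starting point to make this number independent of the size of the problem.

The available guarantees fall short of this. Yıldırım and Wright [18] bound the perturbations that one Newton step can absorb in terms of the dimension and of condition numbers. Gondzio and Grothey [8] compare the perturbation with the current variables. Their condition involves the $\infty$-norm of a projection matrix, which they bound by $\mathcal O(\sqrt n)$. Once feasibility is restored, path-following takes $\mathcal O(\sqrt n\log(1/\epsilon))$ further steps [15, 17].

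Gondzio and Grothey caution that a warm start should not be expected to remove the dimension from these bounds. In practice, however, they absorb much larger perturbations by combining several steps with multiple centrality correctors [7]. This raises the question whether some better use of Newton systems could remove the dimension after all. For deterministic methods we show that none can.

The known lower bounds do not settle this, because they restrict how the iterates move. Todd and Ye [16] show that a family of long-step primal-dual methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Nesterov and Todd [14] treat short-step methods. Deza, Nematollahi and Terlaky [5] come within logarithmic factors of $\sqrt n$ for methods that follow the central path closely. Allamigeon, Benchimol, Gaubert and Joswig [1] obtain exponential bounds in a wide neighborhood of the path, on problems with extremely large coefficients.

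Our approach places no restriction on the iterates. A method may choose any scaling and any right-hand side, leave the positive orthant, remember all earlier directions and combine them by unlimited computation. We require only that it be deterministic and that it learn about the constraint matrix through Newton systems and matrix-vector products.

For this class, Theorem 4.3 proves the bound displayed in the abstract. It holds from an exact $\mu$-center, and also after a change of one cost coefficient. We know of no earlier bound of order $\sqrt n$ that allows arbitrary scalings and right-hand sides. Theorem 5.1 and Lemma 5.2 answer the question of [8] for any number of steps. Up to logarithmic factors, $T$ Newton systems absorb primal perturbations of relative size $T^{3/2}/\sqrt n$, as long as this is below $1/8$, and in the worst case no larger ones.

The proofs use a resisting oracle in the sense of Nemirovski and Yudin [13]. The closest result of this kind is due to Kornowski and Shamir [9]. They show that deterministic linear separation with margin $\gamma$ needs about $\gamma^{-2/3}$ matrix-vector products, and the same exponent appears in Theorem 5.1. The difficulty here is that a single Newton system inverts an arbitrarily scaled matrix. In our hard problems both the rank and the nullity of the matrix are proportional to $n$, so there is no conflict with the rank-dependent bound of Lee and Sidford [10].

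The paper has the following structure. Section 2 defines the class of methods and reduces their analysis to a game on subspaces. Section 3 shows how to resist $\Omega(\sqrt n)$ Newton systems. Section 4 restarts this construction at finer scales and proves the main theorem. Section 5 deals with the restoration of feasibility, and Section 6 concludes.

## 2. Preliminaries

We consider the primal-dual pair

$$\min\{c^\top x:\ Ax=b,\ x\ge0\},\qquad \max\{b^\top y:\ A^\top y+s=c,\ s\ge0\},\tag{2.1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank. If both problems are strictly feasible, then for every $\mu>0$ there is a feasible point with $x_js_j=\mu$ for all $j$, called the $\mu$-center [17, Chapter 2].

We write $e$ for the vector of ones, $e_j$ for a unit vector, $z^\pm=\max(\pm z,0)$, $\|z\|$ for the Euclidean norm and $\|z\|_D^2=z^\top Dz$. The diagonal matrices built from $x$ and $s$ are $X$ and $S$. Logarithms are natural, the data are real and arithmetic is exact.

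### 2.1. Methods and Their Complexity

A *call* is one of three operations: a product $Az$, a product $A^\top y$, or the solution of

$$\begin{bmatrix}A&0&0\\0&A^\top&I\\S&0&X\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\\ \Delta s\end{bmatrix}=\begin{bmatrix}\xi_b\\ \xi_c\\ \xi_\mu\end{bmatrix}\tag{2.2}$$

with any positive diagonal $X,S$ and any right-hand side. A *method* is a deterministic procedure that receives $b$, $c$ and its starting information, and has access to $A$ only through calls. Its cost is the number of calls.

Feasible and infeasible path-following with any neighborhood or weights are methods in this sense. So are the predictor-corrector scheme [12] and multiple centrality correctors [7], with each corrector counted as a call.

From a $\mu$-center, the short-step method reduces the gap to a fraction $\epsilon$ with $\mathcal O(\sqrt n\log(1/\epsilon))$ calls [17, Chapter 5]. Since $n$ products reveal $A$, the number of calls that suffices is

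$$\mathcal O(\min\{\sqrt n\log(1/\epsilon),\ n\}).\tag{2.3}$$

### 2.2. A Game on Subspaces

A *position* in $\mathbb R^k$ is a pair $(U,V)$ of mutually orthogonal subspaces, initially both zero. They represent the known parts of the null space and the row space of a matrix. A *query* is a pair $(D,r)$ with $D$ symmetric positive definite and $r\in\mathbb R^k$. The adversary must *answer* with vectors $u,v$ such that

$$u+Dv=r,\qquad (U+\mathbb Ru)\perp(V+\mathbb Rv).$$

These two enlarged subspaces form the new position. A position *admits* $(x,s)$ if $x\perp V$ and $s\perp U$. Informally, $x$ may still lie in the null space and $s$ may still lie in the row space.

We call $U,u,r,x$ *primal* and $V,v,s$ *dual*. Multiplying primal objects by $D^{-1/2}$ and dual objects by $D^{1/2}$ preserves the inner products between the two kinds and replaces $D$ by $I$. We refer to this as *scaling to $D=I$*.

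The first lemma allows one game to be played inside another.

**LEMMA 2.1.** *Let $E,F\in\mathbb R^{n\times k}$ and a subspace $U_0\subseteq\mathbb R^n$ satisfy $F^\top E=I$ and $F^\top U_0=0$. Put $V_0=(U_0+\operatorname{range}E)^\perp$. For every query $(D,r)$ in $\mathbb R^n$ there is a query $(D',r')$ in $\mathbb R^k$ such that every solution of $u'+D'v'=r'$ yields a solution of $u+Dv=r$ with*

$$u\in U_0+Eu',\qquad v\in V_0+Fv'.$$

*If $U_0=0$, $E=F=(I,0)^\top$ and $D$ is diagonal, then $D'$ is diagonal.*

*Proof.* Scale to $D=I$, with $E$ primal and $F$ dual. The subspace $\mathcal N=(U_0+V_0)^\perp$ has dimension $k$. Let $\bar E,\bar F$ be the projections of $E,F$ on $\mathcal N$. The columns of $E-\bar E$ lie in $U_0$ and those of $F-\bar F$ lie in $V_0$. Hence $\bar F^\top\bar E=I$, and $\bar F^\top$ is injective on $\mathcal N$.

Take $D'=\bar F^\top\bar F$ and $r'=\bar F^\top r$. Then $u'+D'v'=r'$ means $\bar F^\top(r-\bar Eu'-\bar Fv')=0$, so $r-\bar Eu'-\bar Fv'\in U_0+V_0$. Adding its two components to $\bar Eu'$ and $\bar Fv'$ gives $u$ and $v$. In the special case, $D'$ is the leading block of $D$. □

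The second lemma turns a play of the game into actual matrices.

**LEMMA 2.2.** *Let $k$ be even, $n=2k$, $m=3k/2$, and let $E\in\mathbb R^{n\times k}$ have full column rank. Any strategy of the adversary in $\mathbb R^k$ can be used to answer up to $k/2-1$ calls, with at most one query per call, so that the following holds. If the final position admits $(\hat x,\hat s)$, then all answers are correct for two matrices $A_1,A_2\in\mathbb R^{m\times n}$ with orthonormal rows such that*

$$\ker A_i=EL_i,\qquad \hat x\in L_1,\qquad \hat s\perp L_2$$

*for some subspaces $L_1,L_2\subseteq\mathbb R^k$. If $E=(I,0)^\top$, only diagonal queries occur.*

*Proof.* Apply Lemma 2.1 with $U_0=0$ and $F=E(E^\top E)^{-1}$ to answer queries in $\mathbb R^n$. Here $\dim V_0=k$. Let $(U,V)$ be the current position in $\mathbb R^k$. We maintain a subspace $Y\subseteq\mathbb R^m$, initially zero, and a linear isometry $\iota$ from $Y$ into $V_0+FV$. It will be the restriction of $A^\top$ to $Y$. We use two operations.

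(i) *Evaluating $A^\top y$.* If $y\notin Y$, extend $\iota$ by sending the normalized component of $y$ orthogonal to $Y$ to a unit vector of $V_0$ orthogonal to $\iota(Y)$. Return $\iota(y)$.

(ii) *Evaluating $Av$ for $v\in V_0+FV$.* If $v\notin\iota(Y)$, extend $\iota$ by sending a unit vector orthogonal to $Y$ to the normalized component of $v$ orthogonal to $\iota(Y)$. Return $\iota^{-1}(v)$.

For a general product $Az$, answer the query $(I,z)$ and return $Av$. For the system (2.2), put $D=S^{-1}X$, answer the query $(D,\ S^{-1}\xi_\mu-A^\top\xi_b-D\xi_c)$ and return

$$\Delta x=A^\top\xi_b+u,\qquad \Delta y=-Av,\qquad \Delta s=\xi_c+v.$$

Each call increases $\dim Y$ by at most two. Thus $\dim Y<k$ throughout, and the extensions exist.

At the end choose subspaces of dimension $k/2$ with

$$U+\mathbb R\hat x\subseteq L_1\subseteq V^\perp,\qquad U\subseteq L_2\subseteq(V+\mathbb R\hat s)^\perp.$$

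The space $(EL_i)^\perp$ has dimension $m$ and contains $V_0+FV$. Let $A_i^\top$ be an isometry of $\mathbb R^m$ onto this space that extends $\iota$. Every $u$ used above lies in $\ker A_i$ and every $v$ lies in $\operatorname{range}A_i^\top$, so all answers are correct. □

## 3. Resisting Newton Systems

The adversary will keep two positive vectors $x$ and $s$ admitted. Since $x^\top s>0$, no single matrix has $x$ in its null space and $s$ in its row space. A well chosen query could therefore rule out one of them. The adversary avoids this by moving both vectors before answering.

### 3.1. Answering One Query

**LEMMA 3.1.** *Let $(U,V)$ admit $(x,s)$ with $\gamma=x^\top s>0$. For a query $(D,r)$ put*

$$W=V+D^{-1}U+\operatorname{span}(s,\ D^{-1}x,\ D^{-1}r).$$

*Suppose that*

$$p\perp W,\qquad q\perp DW+\mathbb Rp,\qquad \|p\|_{D^{-1}}\|q\|_D\ge2\gamma.\tag{3.1}$$

*Then the query has an answer after which the position admits $(x+p,s+q)$. Moreover, $(x+p)^\top(s+q)=\gamma$.*

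*Proof.* Scale to $D=I$, with $p$ primal and $q$ dual. Then $p$ and $q$ are orthogonal to each other and to $U,V,x,s,r$. This gives the last claim.

By (3.1) there is a real $\lambda$ with $\lambda(1-\lambda)=\gamma^2/(\|p\|^2\|q\|^2)$. Put

$$\zeta=x+\lambda p-\frac{\gamma}{\|q\|^2}\,q,\qquad L=U+\mathbb R\zeta.$$

Then $L\perp V$. Since $\zeta^\top(s+q)=\gamma-\gamma=0$, also $L\perp s+q$.

Let $u=u_0+\alpha\zeta$, with $u_0\in U$, be the orthogonal projection of $r$ on $L$, and let $v=r-u$. This is a valid answer, because $u\in L$ and $v\perp L$. It remains to check that $v\perp x+p$. We have $v^\top\zeta=0$, $v^\top p=-\alpha\lambda\|p\|^2$ and $v^\top q=\alpha\gamma$. Hence

$$v^\top(x+p)=v^\top\Big(\zeta+(1-\lambda)p+\frac{\gamma}{\|q\|^2}q\Big)=\alpha\Big(\frac{\gamma^2}{\|q\|^2}-\lambda(1-\lambda)\|p\|^2\Big)=0.\qquad\square$$

During the first $T$ queries of a game, the subspace $W$ has dimension at most $2T+1$. Both subspaces in (3.1) then have dimension at most $4T$.

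### 3.2. Preserving Positivity

The moves $p$ and $q$ must be long, but they must not destroy positivity. Each will consist of one large positive entry and a small correction. The correction comes from the reweighting of rows introduced by Cohen et al. [4], for which we include a short proof.

**LEMMA 3.2.** *Let $W\subseteq\mathbb R^k$ have dimension at most $d$, let $J$ be a set of indices, and let $\ell>0$. For all but at most $d/\ell$ indices $j\in J$ there is a vector $z$ supported on $J$ with*

$$e_j-z\perp W,\qquad \|z\|_\infty\le\ell,\qquad \|z\|^2\le\ell.$$

*Proof.* Let $w_i\in\mathbb R^d$ be the rows of a matrix whose columns span $W$. For $\delta>0$ put $M=\delta I+\sum_{i\in J}\omega_iw_iw_i^\top$. The function $\log\det M-\ell\sum_i\log\omega_i$ attains its minimum over $\omega\in(0,1]^J$, because its first term is bounded below.

At the minimum, $\omega_iw_i^\top M^{-1}w_i\le\ell$ for all $i$, with equality when $\omega_i<1$. These numbers sum to at most $d$, so at most $d/\ell$ weights are below one.

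For $j$ with $\omega_j=1$ put $z_i=\omega_iw_i^\top M^{-1}w_j$, $i\in J$. The Cauchy-Schwarz inequality gives $|z_i|\le\ell$. Further,

$$\|z\|^2\le\sum_i\omega_i(w_i^\top M^{-1}w_j)^2\le w_j^\top M^{-1}w_j\le\ell.$$

The vector $w_j-\sum_iz_iw_i=\delta M^{-1}w_j$ has norm at most $\sqrt{\delta\ell}$. Now let $\delta\to0$ along a sequence on which the exceptional set is constant and the vectors $z$ converge. □

To control the accumulated corrections we freeze the entries that approach their bound, as is done in discrepancy minimization [11].

**LEMMA 3.3.** *Let $0<\eta\le1$, $T\ge1$, $0<K\le\eta k/(50T)$ and $\ell=24T/k$. A vector $x\in\mathbb R^k$, initially $e$, is updated $T$ times. Before each update a subspace $W$ of dimension at most $4T$ is announced. Then at each update there are at least $5k/8$ "available" indices $j$, each with a move*

$$p^j=K(e_j-z^j)\perp W,\qquad \|z^j\|_\infty\le\ell,\qquad\|z^j\|^2\le\ell,$$

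*such that $x\ge(1-\eta)e$ and $e^\top x=k$ hold throughout, whichever of these moves is added at each update.*

*Proof.* Put $a=(e-x)^+$ and $J=\{j:a_j\le\eta/2\}$. We show by induction that each update also increases $\|a\|^2$ by at most $3\eta K/2$. This bound implies that at most $6KT/\eta<k/8$ indices lie outside $J$.

Apply Lemma 3.2 to $W+\operatorname{span}(e,a)$, which has dimension at most $6T$. It excludes at most $k/4$ further indices, and we declare the remaining ones available.

Consider the move $p^j$. It preserves $e^\top x$ and is supported on $J$. It decreases each entry by at most $K\ell\le\eta/2$, so $x\ge(1-\eta)e$ is preserved. The new vector $a$ is at most $(a+Kz^j)^+$ componentwise. Since $a^\top z^j=a_j\le\eta/2$, the increase of $\|a\|^2$ is at most $K\eta+K^2\ell\le3\eta K/2$. □

**LEMMA 3.4.** *The adversary can answer $T\le\sqrt k/200$ queries in $\mathbb R^k$ so that the final position admits a pair with*

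$$x,s\ge e/2,\qquad e^\top x=e^\top s=x^\top s=k.$$

*Proof.* Start from $x=s=e$, so that $\gamma=k$. Update both vectors by Lemma 3.3 with $\eta=1/2$ and $K=2\sqrt k$. Here $\ell\le1/6$.

Given a query, announce for $x$ the subspace $W$ of Lemma 3.1. Among the available moves $p^j$, let $p$ be one with the largest norm $\|\cdot\|_{D^{-1}}$. Then announce $DW+\mathbb Rp$ for $s$. Some index $j$ is available for both vectors. Let $q=K(e_j-\tilde z^j)$ be its move for $s$. Then

$$\|p\|_{D^{-1}}\|q\|_D\ge\|p^j\|_{D^{-1}}\|q\|_D\ge (p^j)^\top q\ge K^2(1-3\ell)\ge2k.$$

Thus (3.1) holds, and Lemma 3.1 supplies the answer. □

## 4. From Constant to High Accuracy

Lemma 3.4 is enough for a bound of order $\sqrt n$. It cannot simply be continued, because the answers accumulate and the corrections grow with their number. We now show that a few coordinates can absorb all earlier answers, so that a fresh game can be played on the others.

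### 4.1. Restarting the Game

We use Hoeffding's inequality: for independent uniform signs $\sigma_j$ and $\tau>0$,

$$\Pr\Big[\sum_j a_j\sigma_j\le-\tau\Big]\le\exp\big(-\tau^2/(2\|a\|^2)\big).$$

**LEMMA 4.1.** *There is an absolute constant $C$ with the following property. Let $k\ge7$ and $t\ge1$. Let $U\perp V$ be subspaces of $\mathbb R^k$, both orthogonal to $e$, with $\dim U+\dim V\le t$. Then there are nonnegative matrices $E,F\in\mathbb R^{k\times k'}$, with $k'\ge k-Ct\log k$ and column sums at most $4k$, such that*

$$F^\top E=I,\qquad \operatorname{range}E\perp V,\qquad\operatorname{range}F\perp U.$$

*Proof. Step 1: a complementary pair.* Fix $\sigma\in\{-1,1\}^k$. For $y=u-v$ with $u\in U$ and $v\in V$, put

$$g=\sigma+y,\qquad \nu=g^+-\sigma^+-u=g^--\sigma^--v,\qquad H(y)=-u^\top g^--v^\top g^+.$$

Multiply the two expressions for $\nu_j$ and use $\sigma_j^\pm=(1\pm\sigma_j)/2$. This gives

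$$-u_jg_j^--v_jg_j^+=\nu_j^2+\tfrac12(|g_j|-1)-\tfrac12(u_j+v_j)-u_jv_j.$$

The last two terms sum to zero over $j$, so

$$H(y)=\|\nu\|^2+\tfrac12(\|g\|_1-k).\tag{4.1}$$

Let $P_U,P_V$ be the orthogonal projections on $U,V$. The continuous field $\Phi(y)=P_Vg^+-P_Ug^-$ on $U+V$ satisfies $y^\top\Phi(y)=H(y)$. By (4.1), this is positive when $\|y\|=3k$. Brouwer's theorem therefore gives a zero of $\Phi$ in the ball $\|y\|\le3k$. At this zero,

$$g^+\perp V,\qquad g^-\perp U,\qquad H(y)=0,\qquad\|g\|_1\le k.\tag{4.2}$$

*Step 2: for random signs, $g$ is close to $\sigma$ on most coordinates.* Fix $y$, and let $\theta_j$ be the point of $[-1,1]$ nearest to $y_j$. Then $|g_j|-1\ge\sigma_j\theta_j$. The values of $\nu_j$ for $\sigma_j=1$ and $\sigma_j=-1$ differ by $\theta_j$. Hence $\nu_j^2\ge\theta_j^2/4$ for at least one value $\sigma_j^*$ of $\sigma_j$, and so $\nu_j^2\ge\theta_j^2(1+\sigma_j\sigma_j^*)/8$. By (4.1),

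$$H(y)\ge\tfrac18\|\theta\|^2+\sum_ja_j\sigma_j,\qquad |a_j|\le|\theta_j|,$$

where $a$ depends only on $y$. For uniformly random $\sigma$, the inequality $H(y)\ge\|\theta\|^2/16$ thus fails with probability at most $\exp(-\|\theta\|^2/512)$.

Put $h=3072\,t\log k$. The ball has a $k^{-3}$-net with at most $(1+6k^4)^t\le k^{5t}$ points. With probability at least $3/4$, every net point with $\|\theta\|^2\ge h$ satisfies $H>1$.

The function $H$ is $14k$-Lipschitz on the ball. So the net point nearest to a zero of $\Phi$ has $H<1$, and hence $\|\theta\|^2<h$. At most $9h$ of its entries exceed $1/3$ in absolute value. Consequently the zero satisfies

$$|g_j-\sigma_j|\le1/2\quad\text{for all but at most }9h\text{ indices }j.\tag{4.3}$$

*Step 3: a small spanning set.* Let $w_1,\dots,w_k$ be the rows of a basis matrix of $V$. Thus $x\perp V$ means $\sum_jx_jw_j=0$. For an index set $J$ with $|J|\le t$, let $R(J)$ be the set of $j$ for which $w_j$ is not a combination of the $w_i$, $i\in J$, with coefficients in $[-1,1]$. Define $R'(J)$ in the same way from $U$.

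There are at most $2(k+1)^t$ such sets, and they do not depend on $\sigma$. A fixed set $R$ fails to contain at least $|R|/4$ indices of each sign with probability at most $2\exp(-|R|/8)$. Hence, with probability at least $3/4$, this failure occurs for none of our sets of size at least $h$. Fix a $\sigma$ for which this event and that of Step 2 both occur, and a $g$ satisfying (4.2).

Among the vectors $w_j$ with $g_j\ge1/2$, choose a basis of their span with maximum volume. Let $J$ be its index set. By Cramer's rule, $R(J)$ contains no index with $g_j\ge1/2$. By (4.3), it contains at most $9h$ indices with $\sigma_j=1$. Therefore $|R(J)|\le36h$. In the same way we obtain $J'\subseteq\{j:g_j\le-1/2\}$ with $|R'(J')|\le36h$.

*Step 4: the matrices.* Apply Carathéodory's theorem to the vectors $(w_j,1)$ with $j\notin J$ and $g_j>0$. It gives $x^*\ge0$ such that

- $x^*\perp V$ and $e^\top x^*=e^\top g^+\le k$;
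- $x^*=g^+$ on $J$;
- the support $B$ of $x^*$ lies in $\{j:g_j>0\}$ and has at most $2t+1$ elements.

Likewise we get $s^*\perp U$ with support $N\subseteq\{j:g_j<0\}$. Let $Z$ be the complement of $B\cup N\cup R(J)\cup R'(J')$. Then $|Z|\ge k-Ct\log k$ for an absolute constant $C$.

For $j\in Z$ write $w_j=\sum_{i\in J}z_iw_i$ with $|z_i|\le1$, and take $e_j-z+2x^*$ as the column of $E$ indexed by $j$. It is orthogonal to $V$. It is nonnegative because $x^*\ge1/2$ on $J$, and its entries sum to at most $4k$. Define $F$ in the same way from $J'$ and $s^*$. The sets $B,N,Z$ are disjoint, so $F^\top E=I$. □

For $s>0$ we call $\varrho(s)=\min_js_j/e^\top s$ the *margin* of $s$.

**LEMMA 4.2.** *There is a constant $c_1>0$ such that the following holds for all large $k$ and all integers $1\le P\le c_1\sqrt k/\log k$. With $T=\lfloor\sqrt{k/2}/200\rfloor$, the adversary can answer $PT$ queries in $\mathbb R^k$ so that the final position admits a pair with*

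$$\hat x\ge0,\qquad \hat x\ne0,\qquad \hat s>0,\qquad \varrho(\hat s)\ge\frac{k^{-6(P-1)}}{2k}.$$

*Proof.* Put $G=2CT\log k$, and choose $c_1$ so that $PG\le k/2$. We prove the statement by induction on $P$ for games in every dimension $d$ with $k/2+(P-1)G\le d\le k$. For $P=1$ it is Lemma 3.4.

Let $P>1$. Answer the first $T$ queries by Lemma 3.4. This gives a position $(U,V)$ that admits $(x,s)$ with $x,s\ge e/2$ and $e^\top s=x^\top s=d$.

The primal-dual pair with affine spaces $x+U$ and $s+U^\perp$ is strictly feasible. Let $(\bar x,\bar s)$ be its $1$-center, which is also admitted by $(U,V)$. From $(\bar x-x)^\top(\bar s-s)=0$ we get $\bar x^\top s+\bar s^\top x=2d$, so $\bar x,\bar s\le4ke$.

The subspaces $\bar SU$ and $\bar XV$ are orthogonal to each other and to $e$. Apply Lemma 4.1 to them with $t=2T$, and multiply the two resulting matrices by $\bar X$ and $\bar S$, respectively. We obtain nonnegative $E,F\in\mathbb R^{d\times d'}$ with $d'\ge d-G$, column sums at most $16k^2$, and

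$$F^\top E=I,\qquad\operatorname{range}E\perp V,\qquad \operatorname{range}F\perp U.$$

Answer the remaining queries through Lemma 2.1 with $U_0=U$, using the inductive strategy in $\mathbb R^{d'}$. Note that $V\subseteq V_0$. If $(U',V')$ is the position of the inner game, then the two subspaces of the outer position lie in $U+EU'$ and $V_0+FV'$. These are orthogonal, so all answers are valid.

Let $(x',s')$ be the final inner pair, normalized by $e^\top s'=1$. Put

$$\hat x=Ex',\qquad \hat s=F(s'-\lambda E^\top s)+\lambda s,\qquad\lambda=\frac{\varrho(s')}{16k^3}.$$

The vector $\hat x$ is nonnegative, nonzero and orthogonal to $V_0+FV'$. We have $\hat s\perp U$ and $E^\top\hat s=s'$, so $\hat s\perp U+EU'$.

Finally, $0\le E^\top s\le16k^3e$ gives $0\le s'-\lambda E^\top s\le s'$. Hence $\hat s\ge\lambda e/2$ and $e^\top\hat s\le17k^2$. It follows that $\varrho(\hat s)\ge\varrho(s')/(544k^5)\ge k^{-6}\varrho(s')$. □

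### 4.2. Optimization and Re-optimization

We can now prove the main result. It concerns the task of estimating the optimal value, so it also applies to methods whose iterates are infeasible.

**THEOREM 4.3.** *There is a constant $c_2>0$ such that the following holds. Let $n$ be a sufficiently large multiple of $4$, let $m=3n/4$, and let $0<\epsilon\le1/10$. Any method in the sense of Section 2.1 that performs one of the two tasks below on all instances makes at least*

$$c_2\min\left\{\sqrt n+\frac{\sqrt n\log(1/\epsilon)}{\log n},\ \frac n{\log n}\right\}\tag{4.4}$$

*calls on some instance whose matrix has orthonormal rows.*

*(a) Given an exact $\mu$-center, estimate the optimal value with error at most $\epsilon n\mu$.*

*(b) Given the whole central path $(e,-\mu b,\mu e)$, $\mu>0$, of the problem with cost $c_0=0$, estimate the optimal value for the cost $c=\delta e_n$ with error at most $\epsilon\delta$. Here $\delta>0$ is any fixed number.*

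*Proof.* Let $k=n/2$. Put $\kappa=0$ in case (a) and $\kappa=1$ in case (b). Let $f=(e,\kappa e)\in\mathbb R^k\times\mathbb R^k$ and define

$$Ez=(z,0)-\frac{e^\top z}{f^\top e}\,(e,e),\qquad z\in\mathbb R^k.$$

This matrix has full column rank. If $\ker A=EL$ and $b=Ae$, then the solutions of $Ax=b$ are exactly the vectors

$$x=(w,\tau e),\qquad w-\tau e\in L,\qquad e^\top w=k+\kappa k(1-\tau).\tag{4.5}$$

The range of $A^\top$ contains $f$ and all vectors $(0,z)$ with $e^\top z=0$. We take $A$ with orthonormal rows.

In case (a), put $\delta=1$, $c=e_n$ and $s^0=e/k$. Then $c-s^0\in\operatorname{range}A^\top$, so $(e,A(c-s^0),s^0)$ is the $\mu$-center for $\mu=1/k$. Here $n\mu=2$.

In case (b), $f=e$ and so $A^\top b=e$. Hence the central path for $c_0=0$ is as stated.

In both cases the input of the method is determined by at most two calls. The objective equals $\delta\tau$, and the permitted error is at most $2\epsilon\delta$.

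Choose

$$P=\min\left\{1+\left\lfloor\frac{\log(1/(10\epsilon))}{6\log k}\right\rfloor,\ \left\lfloor\frac{c_1\sqrt k}{\log k}\right\rfloor\right\}.$$

Use Lemmas 2.2 and 4.2 to answer the calls that produce the input and the first $PT-2$ calls of the method. This is possible because $PT\le k/2-1$ for large $k$. We obtain $A_1,A_2$ and a pair $(\hat x,\hat s)$ with $k\varrho(\hat s)\ge5\epsilon$.

For $A_1$, a positive multiple of $\hat x$ can serve as $w$ in (4.5) with $\tau=0$. The optimal value is $0$.

For $A_2$, every feasible point with $\tau\le1$ satisfies

$$\tau\,e^\top\hat s=\hat s^\top w\ge k\min_j\hat s_j.$$

The optimal value is therefore at least $5\epsilon\delta$.

A method that stops within $PT-2$ calls on either instance returns the same estimate on both. On one of them its error exceeds $2\epsilon\delta$. Since $PT-2$ is at least (4.4) for a suitable $c_2$, the proof is complete. □

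A feasible pair with duality gap at most $\epsilon n\mu$ performs task (a). Thus (4.4) also bounds the cost of reducing the gap. It matches (2.3) up to a constant when $\epsilon$ is fixed, and up to a factor $\mathcal O(\log n)$ for all $\epsilon\le1/10$.

In (b), every feasible point of the earlier problem is optimal. This degeneracy is what allows $\delta$ to be arbitrarily small.

## 5. Absorbing Primal Infeasibility

We now turn to the first stage of a warm start. Let $x$ be the primal part of a $\mu$-center, and let the right-hand side change by $\xi_b$. We define the *relative size* of the perturbation as

$$\min\{\|X^{-1}\Delta x\|_\infty:\ A\Delta x=\xi_b\}.\tag{5.1}$$

The measure in [8] uses the least-squares solution in place of the minimizer, and so bounds (5.1) from above. A relative size below one guarantees that the new problem is strictly feasible.

The Newton direction for restoring feasibility at a $\mu$-center minimizes $\|X^{-1}\Delta x\|$. Hence one full step succeeds when (5.1) is below $1/\sqrt n$. The next two results show how much further several steps can go.

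### 5.1. Lower Bound

**THEOREM 5.1.** *Let $n$ be a multiple of $4$, $m=3n/4$ and $0<\beta<1$. Suppose that*

$$T=\left\lfloor\frac{(n\beta^2/2)^{1/3}}{250}\right\rfloor\ge3.$$

*Consider a method in the sense of Section 2.1 that receives a $\mu$-center and a perturbation $\xi_b$. Suppose that it returns a primal feasible point of the new problem whenever the relative size is at most $\beta$. Then it makes more than $T-3$ calls on some such instance.*

*Proof.* Let $k=n/2$. We use Lemma 2.2 with $E=(I,0)^\top$, so all queries are diagonal. The adversary starts from $\hat x=2e_1$ and $\hat s=\tilde s+2ke_1$, where $\tilde s=e$. Thus $\gamma\le6k$. The vector $\tilde s$ is updated by Lemma 3.3 with $\eta=1$ and $K=k/(50T)$. Here $\ell\le1/2$.

Given a query, take the $M=\lfloor k/(4T)\rfloor$ unused indices with the smallest $D_{ii}$, and declare them used. Consider the polytope of vectors supported on these indices that are orthogonal to the subspace $W$ of Lemma 3.1 and have $\infty$-norm at most $\beta$. Let $p$ be one of its vertices. At least $M-(2T+1)\ge k/(8T)$ entries of $p$ equal $\pm\beta$.

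Announce $DW+\mathbb Rp$ for $\tilde s$. At most $k/4$ indices are ever used, so some available index $j$ is unused. Let $q$ be its move. Then $q_j\ge K/2$, and $D_{jj}\ge D_{ii}$ for every $i$ in the support of $p$. Therefore

$$\|p\|_{D^{-1}}^2\|q\|_D^2\ge\frac{k\beta^2}{8T}\cdot\frac{K^2}4=\frac{k\beta^2}{T^3}\cdot\frac{k^2}{80000}\ge144k^2\ge4\gamma^2.$$

So Lemma 3.1 applies to each of $T$ queries. The moves $p$ have disjoint supports. Hence the final pair satisfies

$$\|\hat x-2e_1\|_\infty\le\beta,\qquad\hat s\ge0,\qquad e^\top\hat s=3k,\qquad\hat s_1\ge2k.$$

The earlier problem has $b_0=Ae$ and $c=e$, with the $1$-center $(e,0,e)$. The perturbation is $\xi_b=-2Ae_1$. Producing these data takes two calls. Answer up to $T-3$ calls of the method. If it has returned a point $x'$, use one more call to evaluate $Ax'$.

For $A_1$, the vector $\Delta x=(\hat x-2e_1,0)$ shows that the relative size is at most $\beta$. For $A_2$, every solution of $A_2x=b_0+\xi_b$ satisfies

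$$(\hat s,0)^\top x=\hat s^\top(e-2e_1)\le-k,$$

so the new problem is infeasible.

If the method had stopped, then $x'$ would be feasible for $A_1$. Since $A_1x'=A_2x'$, it would also be feasible for $A_2$, a contradiction. □

After a shift of one variable, this perturbation is the branching constraint $x_1\ge2$ imposed at a center where $x_1=1$.

### 5.2. A Matching Procedure

The upper bound follows from the reweighting technique of Christiano et al. [3], extended to general matrices in [2, 6]. The technique is not new. We give the argument to make the dependence on $\beta$ explicit.

**LEMMA 5.2.** *Suppose that the relative size (5.1) is at most a known $\beta\le1/8$. Then $\mathcal O(1+(n\beta^2)^{1/3}\log(2+n\beta^2))$ Newton systems suffice to find $\Delta x$ with $A\Delta x=\xi_b$ and $\|X^{-1}\Delta x\|_\infty\le1/2$.*

*Proof.* Scale so that $x=e$, and put $\rho=\max\{1,(n\beta^2)^{1/3}\}$. For weights $\omega>0$, one system (2.2) gives the minimizer $z$ in

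$$\phi(\omega)=\min\Big\{\sum_j\omega_jz_j^2:\ Az=\xi_b\Big\}\le\beta^2e^\top\omega.$$

Every solution $z'$ of $Az'=\xi_b$ satisfies $\sum_j\omega_jz_jz_j'=\phi(\omega)$. Together with $\omega_j'z_j'^2\ge2\omega_jz_jz_j'-\omega_j^2z_j^2/\omega_j'$, this gives

$$\phi(\omega')\ge\phi(\omega)+\tfrac12\sum_j(\omega_j'-\omega_j)z_j^2\qquad\text{for }\omega\le\omega'\le2\omega.\tag{5.2}$$

Start from $\omega=e$. After each solve, multiply $\omega_j$ by $1+\min\{1,|z_j|/\rho\}$ whenever $|z_j|\ge1/4$. By (5.2),

$$e^\top\omega-n\le32\phi(\omega)\le e^\top\omega/2.$$

Hence $\phi(\omega)\le2n\beta^2$ and $\omega_j\le1+64n\beta^2$ throughout.

A solve with $\|z\|_\infty>\rho$ increases $\phi$ by at least $\rho^2/2$, so there are at most $4\rho$ such solves. In any other solve, an entry with $|z_j|\ge1/4$ multiplies $\omega_j$ by at least $2^{|z_j|/\rho}$. For each $j$, the absolute values of these entries therefore sum to at most $\rho\log_2(1+64n\beta^2)$. The average of $\lceil4\rho\log_2(2+64n\beta^2)\rceil$ solutions of the second kind has $\infty$-norm at most $1/2$. □

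## 6. Conclusions

We have determined, up to logarithmic factors, how many Newton systems and products a deterministic method needs in the worst case for the two stages of a warm start. Restoring primal feasibility after a perturbation of relative size $\beta\le1/8$ takes about $1+(n\beta^2)^{1/3}$ of them. Reducing the gap from a $\mu$-center takes about $\min\{\sqrt n\log(1/\epsilon),n\}$. No choice of neighborhood, weights or correctors avoids these costs. This confirms the caution expressed in [8] for the whole class of methods considered here.

The bounds count right-hand sides rather than factorizations. The hard matrices have real entries and depend on the method. The results do not cover randomized methods, methods that exploit the entries of the matrix directly, or special classes such as network problems. A worst-case improvement of the factor $\sqrt n$ must use one of these possibilities. We leave open the corresponding bounds for randomized methods, and whether the factor $\log n$ in (4.4) can be removed.
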